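\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\Scal}{\mathcal S}
\newcommand{\Acal}{\mathcal A}
\newcommand{\Mcal}{\mathcal M}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\sIn}{\mathsf{in}}
\newcommand{\sOut}{\mathsf{out}}

\title{A Short Proof of the Complexity Threshold\\ for Planning with Transition Look-Ahead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent with $\ell$-step transition look-ahead is told, before each decision, where every sequence of at most $\ell$ actions would take it. Pla, Richard, Abeille, Merlis and Perchet proved that exact planning, for discounted or average reward, takes polynomial time when $\ell\le1$ and is NP-hard when $\ell\ge2$. We give a short, self-contained proof of this dichotomy. Hardness comes from a single choice between a sure payment and a gamble, whose value counts the solutions of a \textsc{Subset Product} instance. One calculation covers every depth $\ell\ge2$, every discount factor and the average reward. For $\ell=1$, comparing the actions one at a time gives an explicit linear program of polynomial size.
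\end{abstract}

\section{INTRODUCTION}

In reinforcement learning, the environment is usually described by a Markov decision process (MDP), and the agent learns the outcome of an action by playing it. With \emph{transition look-ahead}, the outcomes of all short action sequences are announced in advance. The announcement can be made part of the state, but the resulting MDP is exponentially large, so the classical planning algorithms are no longer efficient.

\paragraph{Related Work and Contribution.}
Learning with one-step look-ahead was studied by \citet{merlis}. \citet{pla-a} then determined when exact planning is tractable: it is polynomial at depth one and NP-hard at every larger depth. We reprove their three theorems, under the same numbers, by shorter arguments.

Their hardness proof starts from a gap reduction of \citet{mehta}, which turns \textsc{Independent Set} on regular graphs into the problem of selecting random variables with a large expected maximum. The agent waits at a root state until the look-ahead displays a good selection. The analysis involves a Bellman recursion, a geometric waiting time and a discount factor exponentially close to one. A further reduction, by resets and renewal theory, handles the average reward. \citet{pla-b} obtain hardness for every fixed discount factor by paying the agent to wait, and keep the rest of the discounted argument.

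Our proof needs neither the gap reduction nor the waiting loop. We compute the optimal value of the instance in closed form, for both criteria, from two products and one completed square. The only hardness result we use is that of \textsc{Subset Product}, which is a one-line consequence of \textsc{Exact Cover}.

The ingredients have precedents. We keep from \citet{pla-a} the idea that the look-ahead shows a random menu of lotteries first and their outcomes later. Our sure payment plays the role of the paid waiting of \citet{pla-b}. \citet{eppstein} showed that choosing one three-valued variable from each of $n$ pairs, so as to minimize the expected minimum, is NP-complete. The encoding of \textsc{Subset Product} by failure probabilities $1/b_i$ and $1/b_i^2$, and with it the function in \eqref{eq:square}, is due to \citet[Proposition~3.5]{agrawal}, who used it for an ordering problem in optimal stopping. Our contribution is to combine these into a look-ahead instance that can be solved exactly.

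At depth one, \citet{pla-a} write one constraint for each ordering of the action--successor pairs and run the ellipsoid method with a separation oracle, as \citet{boutilier} do for stochastic action sets. We replace the orderings and the oracle by a running maximum. This is a value-function version of the token passing that \citet{alaei} use to describe feasible auctions with few constraints.

\section{PROBLEM FORMULATION}

\subsection{MDPs and evaluation criteria}

Let $\Mcal=(\Scal,\Acal,P,r)$ be a finite MDP with nonnegative rewards. The discounted value and the gain of a policy $\pi$ are
\[
v^\pi_\gamma(s_0)=\EE\sum_{t\ge0}\gamma^t r(s_t,a_t),
\qquad
g^\pi=\lim_{\tau\to\infty}\frac1\tau\,\EE\sum_{t<\tau}r(s_t,a_t),
\]
the latter for stationary $\pi$. Their optima are written $v^*_\gamma(s_0)$ and $g^*$. For the gain we make the usual assumption.

\begin{assumption}[Unichain MDP]\label{ass}
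Each deterministic stationary policy of $\Mcal$ has a single recurrent class. Equivalently, its chain does not have two disjoint nonempty closed sets.
\end{assumption}

\citet{pla-a} also ask that every state be recurrent. Our algorithm does not need this, and our hard instances for the gain are irreducible under every stationary policy. The results therefore hold under either convention.

We use two classical facts about ordinary finite MDPs \citep[Sections~6.9 and~8.8]{puterman}. If $T_\gamma$ denotes the Bellman optimality operator, and $T_1$ its undiscounted version, then
\begin{equation}\label{eq:classical}
v^*_\gamma=\operatorname*{argmin}_{v}\Big\{\sum_s v(s): v\ge T_\gamma v\Big\},
\qquad
g^*=\min_{g,h}\{g: g+h\ge T_1h\},
\end{equation}
where the second formula requires the MDP to be unichain.

\subsection{Transition look-ahead as random tables}

Following \citet{pla-b}, we draw all transitions in advance. For each time $t$, let $F_t:\Scal\times\Acal\to\Scal$ be a random table with $F_t(s,a)\sim P(\cdot\mid s,a)$, all entries of all tables being independent. The state evolves by $s_{t+1}=F_t(s_t,a_t)$.

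\begin{definition}[Look-ahead of depth $\ell$]
Before choosing $a_t$, the agent is shown the state to which each sequence of at most $\ell$ actions leads from $s_t$ through the tables $F_t,\dots,F_{t+\ell-1}$.
\end{definition}

This is the model of \citet{pla-a}, whose augmented kernel extends the look-ahead tree by one independent draw for each distinct pair of a frontier state and an action. A stationary policy maps the current tree to a distribution over actions. The tree is the state of a finite MDP, so stationary policies suffice. Values are averaged over all tables, including those seen at time $0$.

\subsection{Decision problems}

The depth $\ell$ is a constant, and all input numbers are rationals written in binary.

\begin{definition}[$\ell$-DVDP]
Given $\Mcal$, $s_0$, $\gamma\in(0,1)$ and $\theta$, decide whether some policy with look-ahead of depth $\ell$ has $v^\pi_\gamma(s_0)\ge\theta$.
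\end{definition}

\begin{definition}[$\ell$-ARDP]
Given $\Mcal$ satisfying Assumption~\ref{ass} and $\theta$, decide whether some stationary policy with look-ahead of depth $\ell$ has $g^\pi\ge\theta$.
\end{definition}

\section{PLANNING WITH ONE STEP OF LOOK-AHEAD}

To find the best announced outcome, the agent can inspect the actions in turn and remember only the best outcome so far. This memory takes polynomially many values, which keeps the linear program small.

\begin{theorem}[Depth one is polynomial]\label{th:one}
If $\ell\le1$, then $\ell$-DVDP and $\ell$-ARDP belong to \textup{P}. In both cases the optimal value is given by a linear program with $O(|\Scal|^3|\Acal|^2)$ variables and constraints.
\end{theorem}

\begin{proof}
Linear programs can be solved in polynomial time \citep{khachiyan}, and \eqref{eq:classical} settles $\ell=0$. Let $\ell=1$ and $\Acal=\{1,\dots,m\}$.

\paragraph{Step 1: An ordinary MDP on $\Scal$.}
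In state $s$ the agent sees independent successors $p(a)\sim P(\cdot\mid s,a)$. Choosing an action after seeing $p$ amounts to choosing a rule $d:\Scal^\Acal\to\Acal$ beforehand. We thus have an ordinary MDP $\Mcal'$ on $\Scal$ whose actions are the rules, with reward $\EE\,r(s,d(p))$ and next state $p(d(p))$. Its Bellman operator is
\[
(T_\gamma v)(s)=\EE\max_a\{r(s,a)+\gamma v(p(a))\},\qquad 0<\gamma\le1.
\]
If a set $Z$ is closed under a policy of $\Mcal'$, then each $s\in Z$ has an action with $P(Z\mid s,a)=1$: otherwise all the $p(a)$ would fall outside $Z$ with positive probability. Two disjoint closed sets in $\Mcal'$ would therefore be closed under one policy of $\Mcal$. So $\Mcal'$ is unichain when $\Mcal$ is, and \eqref{eq:classical} applies to it.

\paragraph{Step 2: The running maximum.}
Fix $s$. Give each outcome $e=(a,s')$ the score $u_e=r(s,a)+\gamma v(s')$, put $E_a=(a,p(a))$, and define
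\[
\varphi_i(e)=\EE\max\{u_e,u_{E_{i+1}},\dots,u_{E_m}\},\qquad 1\le i\le m.
\]
Then $\varphi_m(e)=u_e$ and $(T_\gamma v)(s)=\EE\,\varphi_1(E_1)$. Since $\varphi_i(e)$ is a nondecreasing function of $u_e$, conditioning on $E_i$ gives $\varphi_{i-1}(e)=\EE\max\{\varphi_i(e),\varphi_i(E_i)\}$. Hence $\lambda\ge(T_\gamma v)(s)$ holds if and only if there are numbers $w_i(e)$ and $c_i(e,s')$ such that, for all $e$, $s'$ and $2\le i\le m$,
\begin{equation}\label{eq:lp}
\begin{gathered}
w_m(e)\ge u_e,\qquad c_i(e,s')\ge w_i(e),\qquad c_i(e,s')\ge w_i((i,s')),\\
w_{i-1}(e)\ge\sum_{s'}P(s'\mid s,i)\,c_i(e,s'),\qquad
\lambda\ge\sum_{s'}P(s'\mid s,1)\,w_1((1,s')).
\end{gathered}
\end{equation}
Indeed, every solution has $w_i\ge\varphi_i$ by downward induction on $i$. Conversely, take $w_i=\varphi_i$ and let each $c_i(e,s')$ be the larger of its two lower bounds.

The system \eqref{eq:lp} is linear in $(\lambda,v,w,c)$ and has $O(|\Scal|^2|\Acal|^2)$ variables and constraints. Insert one copy for each $s$ into \eqref{eq:classical}. For the discounted value take $\lambda=v(s)$. For the gain take $\gamma=1$, $v=h$ and $\lambda=g+h(s)$.
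\end{proof}

\begin{remark}[Optimal policies]
In the discounted case, it is optimal to play an action maximizing $r(s,a)+\gamma v^*_\gamma(p(a))$. For the gain, suppose that $\Mcal$ is irreducible under every policy, so that $\Mcal'$ is too by Step~1. Let $(g^*,h)$ solve the program and let $\pi$ be optimal in $\Mcal'$. Averaging $g^*+h\ge T_1h\ge r_\pi+P_\pi h$ against the positive stationary law of $\pi$ forces $g^*+h=T_1h$. It is thus optimal to maximize $r(s,a)+h(p(a))$.
\end{remark}

\section{PLANNING WITH AT LEAST TWO STEPS OF LOOK-AHEAD}

We reduce from \textsc{Subset Product}: given integers $b_1,\dots,b_n\ge2$ and $C\ge1$, is there a set $I\subseteq[n]$ whose product $b_I=\prod_{i\in I}b_i$ equals $C$? This problem is NP-complete \citep[SP14]{garey}. To obtain it from \textsc{Exact Cover} \citep{karp}, label the ground set by the first primes, and replace each set and the ground set by the product of their labels. We may assume $n\ge2$.

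\begin{theorem}[Hardness, discounted reward]\label{th:disc}
Fix $\ell\ge2$. Then $\ell$-DVDP is NP-hard under many-one reductions, even when $\gamma$ is any fixed rational in $(0,1)$.
\end{theorem}

\begin{proof}
Let $N$ be the number of sets $I$ with $b_I=C$, and put
\[
B=b_1\cdots b_n,\qquad L=B^2,\qquad H=B^2+C^2,\qquad K=H-2C-\frac1B .
\]
Here $H$ and $L$ are a high and a low prize, and $K\in[0,H]$ is a sure payment.

\paragraph{Step 1: MDP construction.}
The actions are $1,\dots,n$. From the initial state $x_0$, action $1$ enters the upper lane below and every other action enters the lower lane:
\[
\begin{array}{ccccccccc}
x_0&\xrightarrow{\ 1\ }&x_1\to\dots\to x_{\ell-1}&\xrightarrow{\ i\ }&\sIn_i\text{ or }\sOut_i&\longrightarrow&z_H,\ z_L\text{ or }z_0&\longrightarrow&x_0,\\[4pt]
x_0&\xrightarrow{\ne1}&y_1\to\dots\to y_{\ell-1}&\longrightarrow&y_\ell&\longrightarrow&z_K&\longrightarrow&x_0 .
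\end{array}
\]
The four states $z_H,z_L,z_0,z_K$ pay their subscripts, and no other state pays anything. There are three kinds of random transition.
\begin{itemize}
\item At $x_{\ell-1}$, action $i$ leads to $\sIn_i$ or $\sOut_i$, each with probability $1/2$.
\item At $\sIn_i$, action $1$ leads to $z_0$ with probability $1/b_i$, and otherwise to $z_H$.
\item At $\sOut_i$, action $1$ leads to $z_0$ with probability $1/b_i^2$, and otherwise to $z_L$.
\end{itemize}
The other actions at $\sIn_i$ and $\sOut_i$ lead to $z_0$. All remaining arrows are followed whatever the action. This MDP can be written down in polynomial time.

\paragraph{Step 2: The value of the gamble.}
Under every policy, time splits into rounds of $\ell+2$ steps. Consider the round that starts at time $t$. Its only reward, $R$, is paid at time $t+\ell+1$. Let
\[
q_i=F_{t+\ell-1}(x_{\ell-1},i),\qquad I=\{i:q_i=\sIn_i\},
\]
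so that $I$ is a uniformly random subset of $[n]$. Let $M$ be the largest prize among the $n$ states $F_{t+\ell}(q_i,1)$. Given $I$, these states are independent, so
\[
\PP(M<H\mid I)=\frac1{b_I},
\qquad
\PP(M=0\mid I)=\frac1{b_I}\Big(\frac{b_I}{B}\Big)^2=\frac{b_I}{B^2}.
\]
Therefore
\begin{equation}\label{eq:square}
\EE[M\mid I]=H-\frac{H-L}{b_I}-L\,\frac{b_I}{B^2}
=H-\frac{C^2}{b_I}-b_I
=K+\frac1B-\frac{(b_I-C)^2}{b_I}.
\end{equation}
The last fraction is $0$ if $b_I=C$ and at least $1/B$ otherwise. It follows that
\begin{equation}\label{eq:W}
W:=\EE\max\{K,\EE[M\mid I]\}=K+N\Delta,\qquad\text{where }\Delta=\frac1{2^nB}.
\end{equation}

\paragraph{Step 3: Soundness.}
Under any policy, $R\le M$ if $a_t=1$, and $R=K$ otherwise. At time $t$ the agent has seen nothing of $F_{t+\ell}$, so this table is independent of $(I,a_t)$. Hence $\EE[R\mid I,a_t]\le\max\{K,\EE[M\mid I]\}$, and $\EE R\le W$.

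\paragraph{Step 4: Completeness.}
At $x_0$ the agent sees $I$, because the sequence $(1,\dots,1,i)$ of length $\ell$ leads to $q_i$. Let it enter the upper lane exactly when $b_I=C$. At $x_{\ell-1}$ it sees the prize reached by each sequence $(i,1)$, because $\ell\ge2$. Let it play a best $i$ and then action $1$, thereby collecting $M$. This policy is stationary, and by \eqref{eq:square} it has $\EE R=W$ in every round.

\medskip
Summing over the rounds, we obtain
\begin{equation}\label{eq:values}
v^*_\gamma(x_0)=\frac{\gamma^{\ell+1}}{1-\gamma^{\ell+2}}\,(K+N\Delta),
\qquad
g^*=\frac{K+N\Delta}{\ell+2}.
\end{equation}
Let $\theta$ be the first expression with $1$ in place of $N$. Then $v^*_\gamma(x_0)\ge\theta$ if and only if $N\ge1$.
\end{proof}

\begin{theorem}[Hardness, average reward]\label{th:avg}
Fix $\ell\ge2$. Then $\ell$-ARDP is NP-hard under many-one reductions, even for MDPs that are irreducible under every stationary policy.
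\end{theorem}

\begin{proof}
The MDP above is unichain, since every trajectory returns to $x_0$. So \eqref{eq:values} already proves hardness under Assumption~\ref{ass}.

To obtain irreducibility, redraw each entry of each table $F_t$, independently with probability $\delta$, as a uniform state of the next column of the diagram in Step~1. The new tables are those of an MDP that has the same rounds and is irreducible under every stationary policy. Take $\delta=\Delta/(4Hn(\ell+2)|\Scal|)$. By a union bound, some entry in the tables of a given round is redrawn with probability at most $\Delta/(4H)$.

Keep defining $I$ and $M$ from the original tables; $F_{t+\ell}$ is still independent of $(I,a_t)$. When no entry of the round is redrawn, the pointwise bound on $R$ in Step~3 holds, and the policy of Step~4 collects the same reward as before. All rewards lie in $[0,H]$. Thus every policy has $\EE R\le W+\Delta/4$, while that of Step~4 has $\EE R\ge W-\Delta/4$. Consequently some stationary policy has gain at least $(K+\Delta/2)/(\ell+2)$ if and only if $N\ge1$.
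\end{proof}

\begin{remark}[Counting]
Either value in \eqref{eq:values} determines $N$. The encoding by primes preserves the number of exact covers, which is \#P-hard to compute \citep{hunt}. Computing the optimal value exactly is therefore \#P-hard for each $\ell\ge2$, under both criteria.
\end{remark}

\section{CONCLUSION AND FUTURE WORK}

The two proofs show where the threshold comes from. At depth one, each announced outcome has its own score, so the outcomes can be compared two at a time. At depth two, the agent may have to price a whole menu of lotteries before they are drawn, and that price can encode a subset product.

In the instance of Theorem~\ref{th:disc}, each action has at most two possible successors and the rewards take at most four values, so these restrictions do not make planning easy. The number of actions must grow, since for fixed $|\Acal|$ and $\ell$ there are only polynomially many look-ahead trees. The gap $\Delta$ is exponentially small, which is consistent with the randomized approximation scheme of \citet{pla-b}. We leave open the exact complexity class of the two decision problems for $\ell\ge2$.

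\end{document}
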